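# On Causal Ordering with Equal Variances and Fewer Observations than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural equation model with equal error variances, the top-down algorithm orders $p$ variables by comparing conditional variances. With $n<p$ observations it runs out of degrees of freedom after $n$ steps. We show that, in the worst case, no method gets appreciably further. For graphs with a unique topological ordering, edge weights bounded away from zero and sub-Gaussian errors, the best expected Kendall's $\tau$ that can be guaranteed tends to $2\alpha-\alpha^2$ as $n/p\to\alpha\le1$. The top-down algorithm attains this limit. The obstruction holds for every such error distribution, even a known non-Gaussian one. If large weights are allowed, it arises in graphs of out-degree two in which only one node has several parents. With bounded weights, the same limit holds up to any fixed $\delta>0$ for graphs whose out-degree is at most a constant depending on $\delta$ and the weight range.

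## 1. Introduction

A linear structural equation model expresses each of $p$ variables as a linear combination of its direct causes plus an independent error. If the errors have equal variances, the causal graph is determined by the covariance matrix (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). Chen, Drton and Wang (2019) traced this fact to an ordering among conditional variances and derived a top-down algorithm that selects one source at a time. They note that the algorithm stops at step $n$ when the sample size $n$ is below $p$. For that case they propose a best subset variant, which needs a small maximum in-degree $q$. They evaluate both methods by Kendall's $\tau$ on graphs with a unique topological ordering.

This note asks what is lost by stopping. Placing the first $n$ variables correctly and guessing the rest gives an expected $\tau$ of about
$$
2n/p-(n/p)^2 .
$$
We prove that this is the minimax value up to an error of order $(\log p)/p$. The main observation is that a node with $n$ parents can absorb any shift of its $n$ observations into its edge weights. One such node hides the direction of an arbitrarily long causal chain below it. The bound on the maximum in-degree therefore cannot be replaced by a bound on the out-degree, on the average degree, or on the in-degree of all nodes but one.

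This first example has large weights. A second one, built from Hadamard matrices, comes arbitrarily close to the same value with bounded out-degree and weights in $\pm[a,1]$, for any $a\in(0,1)$. With such weights and out-degree two, guaranteeing any fixed positive $\tau$ still takes a number of observations proportional to $p$.

The closest earlier results concern exact recovery. Gao, Tai and Aragam (2022) showed that $O\{q\log(p/q)\}$ observations suffice under eigenvalue bounds, and Daskalakis, Kandiros and Yao (2025) removed those bounds for the ordering. Both papers give lower bounds for recovering the graph. When the weights are bounded above and below and the out-degree is bounded, those lower bounds are of order at most $\log p$; see the comparison in the second paper. Ours are linear in $p$ and apply to approximate recovery of the ordering. We know of no earlier minimax result for Kendall's $\tau$ in this model. The idea that many unknown coefficients can conceal the noise of a regression is familiar from variance estimation (Verzelen, 2012; Verzelen and Gassiat, 2018).

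## 2. Structural Equation Models and Kendall's $\tau$

Let $X=(X_1,\dots,X_p)$ solve
$$
X_j=\sum_{k\ne j}\beta_{jk}X_k+\varepsilon_j,\qquad j=1,\dots,p. \tag{1}
$$
The graph of $B=(\beta_{jk})$ has an edge $k\to j$ when $\beta_{jk}\neq0$, and is acyclic. The errors are independent with a common law $F$ that has mean zero and satisfies $\mathbb E e^{t\varepsilon_j}\le e^{\gamma^2t^2/2}$ for all $t$. We set the error variance to one. This loses nothing, because the algorithms below are scale invariant and our impossibility results allow $F$ to be known. Let $\theta<1$ be the mass of the largest atom of $F$, with $\theta=0$ if there is none.

We observe $n$ independent copies of $X$, where $1\le n\le p$ and $p\ge2$. Bold letters denote data. Thus $\mathbf X=\mathbf E(I-B)^{-T}$ is the $n\times p$ data matrix, $\mathbf E$ is the matrix of errors, and $\mathbf X_j$ and $\mathbf E_j$ are their columns. All limits are taken as $p\to\infty$.

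A directed acyclic graph has a unique topological ordering exactly when a directed path visits all its nodes. We then denote the ordering by $\Theta(B)$. Its first node is the only source and its last node is the only sink. For $\zeta>0$, let $\mathcal B(\zeta)$ be the set of matrices $B$ that have a unique ordering and satisfy $\beta_{jk}^2\ge\zeta$ on every edge. Let $\mathcal B_q(\zeta)$ be the subset with maximum in-degree at most $q$.

Kendall's $\tau(\Theta,\Theta')$ is the fraction of pairs of nodes on which two orderings agree, minus the fraction on which they disagree. For a class $\mathcal B$ define
$$
\tau^*(\mathcal B)=\sup_{\hat\Theta}\ \inf_{B\in\mathcal B}\ \mathbb E_B\,\tau\{\hat\Theta,\Theta(B)\}.
$$
The supremum is over all estimators, which may be randomized and may depend on $F$ and $\mathcal B$.

The fraction of pairs that meet a given set of $m$ nodes is
$$
\varphi(m)=1-\frac{(p-m)(p-m-1)}{p(p-1)}.
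$$
For integers $0\le m\le m'\le p$, direct calculation gives
$$
0\le\varphi(m')-\varphi(m)\le\frac{2(m'-m)}p,\qquad
\left|\varphi(m)-\left(\frac{2m}p-\frac{m^2}{p^2}\right)\right|\le\frac1p. \tag{2}
$$

We use the following case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Suppose $\xi$ has independent, centered entries with variance one and sub-Gaussian parameter $\gamma$. If $\Pi$ is a fixed orthogonal projection of rank $\nu$, then
$$
\mathbb P\left(|\xi^T\Pi\xi-\nu|>t\nu\right)\le2\exp(-c\nu t^2),\qquad 0<t\le1. \tag{3}
$$
Throughout, $c>0$ denotes this constant, which depends only on $\gamma$.

## 3. Indistinguishability by Shifting Weights

Let $\mathcal H\subset\mathcal B(1)$ consist of the models with maximum out-degree at most two in which at most one node has more than one parent. Each such graph is a directed path together with extra edges into a single node, the hub.

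**Theorem 1.** *Let $n\le m\le p$. Let $\mathcal B$ be either $\mathcal H$ or $\mathcal B_{m+1}(\zeta)$ for some $\zeta>0$. Then*
$$
\tau^*(\mathcal B)\le\varphi(m)+\frac{\theta^{m-n+1}}{1-\theta}.
$$
*In particular, $\tau^*(\mathcal H)\le\varphi(n)$ if $F$ has no atoms. If $F$ has no atoms and $n\le p-2$, then no estimator of the sink has worst-case success probability above $1/2$ on $\mathcal H$.*

The proof uses two lemmas. The first is a form of Le Cam's method with two mixtures. Its prior is the squared sine density commonly used with the van Trees inequality; see Tsybakov (2009, Ch. 2) for both tools.

Consider two families $B^+(b)$ and $B^-(b)$ of acyclic coefficient matrices indexed by $b\in\mathbb R^M$. Suppose that for $b\in[a,a+w]^M$ they belong to $\mathcal B$ and have fixed orderings $\Theta^+$ and $\Theta^-$. Let $\Delta$ be the fraction of pairs on which these orderings disagree. Generate data $\mathbf X^\pm(b)$ from two error matrices on a common probability space. Each error matrix has independent entries with law $F$, but the two may be coupled in any way.

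**Lemma 1.** *Suppose there are an event $\mathcal A$ and a random vector $s\in\mathbb R^M$, both determined by the errors, such that on $\mathcal A$*
$$
\mathbf X^+(b)=\mathbf X^-(b+s)\quad\text{for all } b\in\mathbb R^M. \tag{4}
$$
*Put $\rho=\mathbb P(\mathcal A^c)+\mathbb E\{1_{\mathcal A}\min(1,\pi\|s\|_2/w)\}$. Then $\tau^*(\mathcal B)\le1-\Delta+\rho$. If $\Theta^+$ and $\Theta^-$ have different sinks, then no estimator of the sink has worst-case success probability above $(1+\rho)/2$.*

*Proof.* Draw the coordinates of $b$ independently of each other and of the errors, from the density
$$
f_1(x)=\frac2w\sin^2\left\{\frac{\pi(x-a)}w\right\},\qquad a\le x\le a+w.
$$
Extended by zero, $f_1$ is continuously differentiable. Its score $\psi=f_1'/f_1$ has mean zero and variance $4\pi^2/w^2$. For the joint density $f$ and any fixed $s$,
$$
\int|f(b-s)-f(b)|\,db\le\int|s^T\nabla f(b)|\,db
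=\mathbb E\Big|\sum_i s_i\psi(b_i)\Big|\le\frac{2\pi\|s\|_2}{w}.
$$
The total variation distance between the laws of $b$ and $b+s$ is thus at most $\pi\|s\|_2/w$.

Condition on the errors. On $\mathcal A$, the two data matrices are the images of $b+s$ and $b$ under the same map. Averaging over the errors shows that their unconditional laws $P^+$ and $P^-$ are within total variation distance $\rho$. This gives the claim about the sink.

For any ordering $\hat\Theta$, the losses $L^\pm=1-\tau(\hat\Theta,\Theta^\pm)$ are nonnegative and satisfy $L^++L^-\ge2\Delta$. Hence
$$
\mathbb E_{P^+}L^++\mathbb E_{P^-}L^-\ge2\Delta\int\min(dP^+,dP^-)\ge2\Delta(1-\rho).
$$
Both laws are mixtures over $\mathcal B$, so the worst-case expected loss is at least $\Delta-\rho$. ∎

To solve (4) we need the data on the parents of the hub to span $\mathbb R^n$. The next lemma is a standard argument, given for random signs by Odlyzko (1988).

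**Lemma 2.** *Let $\mathbf Z$ be the $n\times m$ data matrix of a model (1) on $m\ge n$ nodes. Then $\mathbb P(\operatorname{rank}\mathbf Z<n)\le\theta^{m-n+1}/(1-\theta)$.*

*Proof.* The matrix $\mathbf Z$ has the same rank as its error matrix. On a subspace of $\mathbb R^m$ of dimension $i$, some $i$ coordinates determine the other $m-i$. A row of errors therefore lies in that subspace with probability at most $\theta^{m-i}$. Apply this to each row and the span of the preceding rows, and sum over $i=0,\dots,n-1$. ∎

*Proof of Theorem 1.* If $m\ge p-1$, then $\varphi(m)=1$ and the bound is trivial. So let $N=p-m\ge2$, and name the variables $Z_1,\dots,Z_m,Y_1,\dots,Y_N$.

For $\mathcal H$, let $Z_1\to\dots\to Z_m$ be a chain with unit weights. Let $e_0,\dots,e_{N-1}$ be the remaining errors, and put $\kappa=(-1)^{N-1}$. For $b\in\mathbb R^m$ define
$$
\begin{aligned}
B^+(b):&\quad Y_1=b^TZ+e_0, & Y_{j+1}&=-Y_j+e_j,\\
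B^-(b):&\quad Y_N=\kappa b^TZ+e_0, & Y_j&=-Y_{j+1}+e_j,
\end{aligned}
\qquad j=1,\dots,N-1.
$$
Both models lie in $\mathcal H$ when $b\in[1,1+w]^m$. Both orderings begin with $Z_1,\dots,Z_m$ and then traverse the $Y_j$ in opposite directions. Thus $\Delta=1-\varphi(m)$ and the sinks differ.

In both models $Y_j+Y_{j+1}=e_j$. Given the errors, the data are therefore the same function of the column $\mathbf Y_N$. Under $B^+(b)$,
$$
\mathbf Y_N=\kappa\mathbf Zb+\mathbf e_0+\mathbf u,
$$
where $\mathbf u$ is a linear combination of error columns and does not involve $b$. On the event $\mathcal A=\{\operatorname{rank}\mathbf Z=n\}$, equation (4) then holds with
$$
s=\kappa\,\mathbf Z^T(\mathbf Z\mathbf Z^T)^{-1}\mathbf u .
$$
This vector does not depend on $w$, so dominated convergence gives $\rho\to\mathbb P(\mathcal A^c)$ as $w\to\infty$. Lemmas 1 and 2 prove the bound for $\mathcal H$. Taking $m=n$ and $\theta=0$ proves the claims for laws without atoms.

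For $\mathcal B_{m+1}(\zeta)$, put $\beta=\zeta^{1/2}$ and give this weight to the chain on $Z$. For $b=(b_1,\dots,b_N)$ with $b_j\in\mathbb R^m$, define $B^+(b)$ by
$$
Y_1=b_1^TZ+e_0,\qquad Y_{j+1}=(b_{j+1}+\beta b_j)^TZ-\beta Y_j+e_j .
$$
Define $B^-(b)$ by reversing the indices of both the $Y_j$ and the $b_j$. The two models lie in $\mathcal B_{m+1}(\zeta)$ when $b\in[\beta,\beta+w]^{mN}$. In each of them $Y_j=b_j^TZ+U_j^\pm$, where $U_j^\pm$ depends only on the errors. So (4) holds on $\mathcal A$ with $s_j=\mathbf Z^T(\mathbf Z\mathbf Z^T)^{-1}(\mathbf U_j^+-\mathbf U_j^-)$, and we again let $w\to\infty$. ∎

## 4. Optimality of Top-down Estimation

### 4.1. Unrestricted In-degree

For a set of nodes $C$, let $R(j\mid C)$ be the residual sum of squares from regressing $\mathbf X_j$ on the columns $\mathbf X_C$. Algorithm 1 is the low-dimensional procedure of Chen et al. (2019), completed by guessing. It has no tuning parameter.

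> **Algorithm 1.** Start from the empty list $\Theta$.
>
> 1. For $z=1,\dots,n$, append to $\Theta$ a node $j\notin\Theta$ that minimizes $R(j\mid\Theta)$.
> 2. Append the remaining $p-n$ nodes in uniformly random order.

**Theorem 2.** *Let $B\in\mathcal B(\zeta)$ and*
$$
\ell=\left\lceil\frac{16\log(2p^3)}{c\min(\zeta,1)^2}\right\rceil .
$$
*With probability at least $1-1/p$, the first $\max(n-\ell,0)$ selections of Algorithm 1 are correct. Its output satisfies*
$$
\mathbb E\,\tau\{\hat\Theta,\Theta(B)\}\ge\varphi(n)-\frac{4\ell+2}p .
$$

The proof is in Appendix A. As in Daskalakis et al. (2025), working directly with regression residuals avoids eigenvalue conditions. Theorems 1 and 2 together determine the minimax value.

**Corollary 1.** *For every $\zeta>0$ there is a constant $C$, depending only on $\zeta$ and $F$, such that for all $n\le p$,*
$$
\left|\tau^*\{\mathcal B(\zeta)\}-\left(\frac{2n}p-\frac{n^2}{p^2}\right)\right|\le\frac{C\log p}p .
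$$
*The same holds for $\tau^*(\mathcal H)$. On both classes, Algorithm 1 is minimax up to an error of this order.*

*Proof.* Apply Theorem 1 with $m=n$ if $\theta=0$, and otherwise with $m=\min\{p,\,n+\lceil\log p/\log(1/\theta)\rceil\}$. Combine the result with Theorem 2 and (2). ∎

The two ends of the ordering behave very differently. On $\mathcal H$, the source is found with high probability from $O(\log p)$ observations. For errors without atoms, the sink cannot be found reliably from $p-2$ observations.

### 4.2. Restricted In-degree

The high-dimensional procedure of Chen et al. (2019) replaces $R(j\mid\Theta)$ by its minimum over subsets of $\Theta$ of size $\min(q,|\Theta|)$, and runs for all $p$ steps. For Gaussian errors and strong edges, it succeeds almost up to the in-degree at which Theorem 1 applies.

**Theorem 3.** *Let $F$ be standard normal, and let $n/p\to\alpha\in(0,1]$. Fix $\delta\in(0,1)$ and $\zeta>(2e/\delta)\exp\{2/(\alpha\delta)\}$. Then*
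$$
\tau^*\{\mathcal B_q(\zeta)\}\longrightarrow
\begin{cases}
1&\text{if } q\le(1-\delta)n,\\
2\alpha-\alpha^2&\text{if } q\ge n+1.
\end{cases}
$$
*The high-dimensional procedure attains the first limit, and Algorithm 1 attains the second.*

The second case follows from Theorem 1 with $m=n$ and Theorem 2. The first is a union bound, given in Appendix B.

## 5. Bounded Edge Weights

The proof of Theorem 1 lets some weights grow without bound. We now show that large weights are not essential. For $a\in(0,1)$, let $\mathcal C(a,d)$ be the class of models with a unique ordering, all edge weights in $\pm[a,1]$, and maximum out-degree at most $d$. The main low-dimensional simulations of Chen et al. (2019) use this weight range with $a=0.3$.

**Theorem 4.** *Fix $a\in(0,1)$.*

*(i) For every $\delta\in(0,1)$ there is an integer $d=d(a,\delta)$ such that, whenever $n/p\to\alpha\in[0,1]$,*
$$
2\alpha-\alpha^2\le\liminf\tau^*\{\mathcal C(a,d)\}\le\limsup\tau^*\{\mathcal C(a,d)\}\le2\alpha-\alpha^2+\delta .
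$$

*(ii) There is a constant $C$, depending only on $a$ and $F$, such that $\tau^*\{\mathcal C(a,2)\}\le C(n/p)^{1/5}$ for all $n\le p$.*

In the proof of Theorem 1 for $\mathcal H$, the hub had to absorb a sum of many errors. Here we cut the later variables into segments and hide only the order of the segments. Each hub then absorbs a term of bounded variance.

Start from a model $B_0$ for $Z=(Z_1,\dots,Z_m)$ with unique ordering $1,\dots,m$ and weights in $\pm[a,1]$. Let $k\ge2$, and choose sets $P_1,\dots,P_k\subseteq\{1,\dots,m\}$ with $m\in P_1\cap P_k$. Assume $N=p-m\ge3k$, and divide the other variables into $k$ segments whose lengths differ by at most one. Write $Y_{i,t}$ for the $t$th variable of segment $i$ and $W_i$ for its last variable. Put $W_0=W_{k+1}=0$. Define $B^\pm(b)$ by
$$
\begin{aligned}
Y_{i,1}&=b_i^TZ_{P_i}+aW_{i\mp1}+\varepsilon_{i,1}, & Y_{i,2}&=Y_{i,1}+\varepsilon_{i,2},\\
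Y_{i,3}&=a(Y_{i,2}-Y_{i,1})+\varepsilon_{i,3}, & Y_{i,t}&=aY_{i,t-1}+\varepsilon_{i,t}\quad(t\ge4).
\end{aligned} \tag{5}
$$
If all entries of $b$ lie in $[a,1]$, both models have weights in $\pm[a,1]$ and a unique ordering. After $Z$, the segments appear in the order $1,\dots,k$ under $B^+$ and $k,\dots,1$ under $B^-$. Every $Y_{i,t}$ has at most two children.

**Lemma 3.** *Suppose that for each $i$, the submatrix of $(I-B_0)^{-1}$ formed by the rows in $P_i$ has at least $r>n$ singular values of size at least $\lambda>0$. If $\mathcal B$ contains the models (5) for all $b$ with entries in $[a,1]$, then*
$$
\tau^*(\mathcal B)\le\varphi(m)+\frac1k+2kn\,e^{-c(r-n)/4}+\frac{C_a}\lambda\left(\frac{kn}{r-n}\right)^{1/2}, \tag{6}
$$
*where $C_a=2\pi a/\{(1-a)(1-a^2)^{1/2}\}$.*

*Proof.* At most $N(\lceil N/k\rceil-1)/2\le N(N-1)/(2k)$ pairs lie within a segment. The two orderings disagree on all other pairs of $Y$-variables, so $1-\Delta\le\varphi(m)+1/k$.

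Use the same errors in both models. The third equation in (5) cancels $Y_{i,1}$. Hence, if segment $i$ has length $T$,
$$
W_i=\sum_{t=2}^{T}a^{T-t}\varepsilon_{i,t}.
$$
The $W_i$ are thus the same in both models and do not involve $b$. They are independent of each other and of $Z$, with variances at most $1/(1-a^2)$.

Let $G_i=\mathbf Z_{P_i}\mathbf Z_{P_i}^T$. If every $G_i$ is invertible, then (4) holds with
$$
s_i=a\,\mathbf Z_{P_i}^TG_i^{-1}(\mathbf W_{i-1}-\mathbf W_{i+1}),
$$
and
$$
\mathbb E(\|s_i\|_2^2\mid\mathbf Z)\le\frac{2a^2}{1-a^2}\operatorname{tr}(G_i^{-1}). \tag{7}
$$

It remains to bound the trace. Fix $i$, and let $V$ be the submatrix in the statement. The rows of $\mathbf Z_{P_i}$, written as columns, are $V\xi_1,\dots,V\xi_n$ for independent error vectors $\xi_1,\dots,\xi_n$. Let $Q_v$ project onto the orthogonal complement of the span of all rows other than row $v$. The squared distance of row $v$ from that span is $\xi_v^TV^TQ_vV\xi_v$.

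The positive semidefinite matrix $V^TQ_vV$ differs from $V^TV$ by a matrix of rank less than $n$. It therefore has at least $r-n$ eigenvalues of size at least $\lambda^2$. So $V^TQ_vV\succeq\lambda^2\Pi_v$ for an orthogonal projection $\Pi_v$ of rank $r-n$ that is independent of $\xi_v$. By (3) with $t=1/2$, the squared distance is at least $\lambda^2(r-n)/2$, except with probability at most $2e^{-c(r-n)/4}$.

Let $\mathcal A$ be the event that this bound holds for all $i$ and $v$. It is determined by $\mathbf Z$, and $\mathbb P(\mathcal A^c)\le2kn\,e^{-c(r-n)/4}$. On $\mathcal A$, each $G_i$ is invertible. The diagonal entries of $G_i^{-1}$ are the reciprocals of the squared distances, so
$$
\operatorname{tr}(G_i^{-1})\le\frac{2n}{\lambda^2(r-n)} .
$$
Substitute this into (7) and sum over $i$. The Cauchy–Schwarz inequality and Lemma 1 with $w=1-a$ give (6). ∎

To approach $\varphi(n)$ in (6), we need $m$ barely larger than $n$ and $\lambda$ large. Nearly all singular values of $(I-B_0)^{-1}$ must then be large, although their product is one. The next lemma achieves this with weights $\pm1$ and bounded degrees. It borrows the staged factorization used in the fast Walsh–Hadamard transform.

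**Lemma 4.** *For every $\eta\in(0,1)$ there is an integer $D$ with the following property. For each integer $h\ge2$, some model $B_0$ on $m=Dh$ nodes has the unique ordering $1,\dots,m$, edge weights $\pm1$, and in- and out-degrees at most $2D$, and $(I-B_0)^{-1}$ has at least $(1-\eta)m-D$ singular values of size at least $1/\eta$.*

*Proof.* Choose an integer $L$ with $1/(L+1)\le\eta$, and a power of two $g$ with $g^{1/2}-1\ge2/\eta$. Let $H$ be a $g\times g$ Hadamard matrix, so that $H$ has entries $\pm1$ and $H^TH=gI$. On $(\mathbb R^g)^{\otimes L}$, let $T_l$ act as $H$ on the $l$th factor and as the identity on the others.

Take $L+1$ copies of this space, called layers $0,\dots,L$. Their total dimension is $D=(L+1)g^L$. Let $S$ map layer $l-1$ to layer $l$ by $T_l$, and map layer $L$ to zero. Put
$$
A=(I-S)^{-1}=I+S+\dots+S^L .
$$
The matrix $A$ is unit lower triangular. For $l>l'$, its block $(l,l')$ is $T_l\cdots T_{l'+1}$. This is a Kronecker product of copies of $H$ and of the identity, so all entries of $A$ lie in $\{0,\pm1\}$.

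If $y$ vanishes on layer $L$, then $\|Sy\|_2=g^{1/2}\|y\|_2$. The vector $x=(I-S)y$ then satisfies
$$
\|Ax\|_2=\|y\|_2\le\frac{\|x\|_2}{g^{1/2}-1}\le\frac\eta2\|x\|_2 .
$$
These vectors $x$ form a subspace of dimension $Lg^L\ge(1-\eta)D$. So $A$ has at least $(1-\eta)D$ singular values of size at most $\eta/2$.

We now insert a path through all nodes. Let $K$ be the $h\times h$ matrix with ones on the diagonal and the first subdiagonal, and zeros elsewhere. Its operator norm is at most two, so $A\otimes K$ has at least $(1-\eta)m$ singular values of size at most $\eta$. The matrix $A\otimes K$ is unit lower triangular, has entries in $\{0,\pm1\}$, and has at most $2D$ nonzero entries in each row and column.

The first subdiagonal of $A\otimes K$ consists of ones, except for $D-1$ zeros between consecutive blocks. Replace these zeros by ones, and call the result $I-B_0$. The graph of $B_0$ contains the path $1\to\dots\to m$ and obeys the degree bounds. The modification has rank less than $D$, so at least $(1-\eta)m-D$ singular values of $I-B_0$ are at most $\eta$. ∎

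*Proof of Theorem 4.* (i) The first inequality follows from Theorem 2 with $\zeta=a^2$. For the last, put $x=\delta/8$ and $k=\lceil1/x\rceil$. Choose $0<\eta\le x$ with $C_a\eta(k/x)^{1/2}\le x$. Take $D$ from Lemma 4 and set $d=2D+k$.

If $\alpha\ge1-4x$, then $2\alpha-\alpha^2\ge1-16x^2\ge1-\delta$, and there is nothing to prove. Otherwise let $m$ be the smallest multiple of $D$ that is at least $n+3xp$. For large $p$ we have $m\ge2D$ and $p-m\ge3k$. Take $B_0$ from Lemma 4, and let $P_i=\{1,\dots,m\}$ for all $i$. The models (5) then lie in $\mathcal C(a,d)$.

For large $p$, Lemma 3 applies with $\lambda=1/\eta$ and
$$
r\ge(1-\eta)m-D\ge n+xp .
$$
By (2), the first term in (6) is at most $2\alpha-\alpha^2+6x+o(1)$. The second and fourth terms are each at most $x$, and the third tends to zero.

(ii) Put $x=(n/p)^{1/5}$. We may assume $x\le1/10$, since otherwise the claim holds for any $C\ge10$. Let
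$$
k=\lceil1/x\rceil\le2/x,\qquad r=\lceil n/x^3\rceil\le2px^2,\qquad m=kr\le4px .
$$
Since $p\ge x^{-5}$, we have $p-m\ge0.6p\ge3k$.

Let $B_0$ be a chain with all weights equal to $a$. Split its nodes into consecutive blocks $P_1,\dots,P_k$ of size $r$, and then add node $m$ to $P_1$. In the models (5), node $m$ has two hubs as children. Every other $Z$-variable has one child on the chain and one hub as a child. So the models lie in $\mathcal C(a,2)$.

The operator norm of $I-B_0$ is at most two. Hence the covariance matrix of $Z$ and all its principal submatrices have eigenvalues at least $1/4$, and Lemma 3 applies with $\lambda=1/2$. Because $r\ge2n$, we have $kn/(r-n)\le4x^2$. Using $e^{-y}\le1/y$ for the third term, the four terms in (6) are at most $8x$, $x$, $32x^2/c$ and $4C_ax$. ∎

## 6. Discussion

Without control of the in-degree, the point at which the top-down algorithm stops is a limit of the problem itself. In the worst case, $n$ observations reveal about the first $n$ variables in the causal ordering, and the rest cannot be ordered better than by chance. Non-Gaussian errors make the graph identifiable without any variance assumption (Shimizu et al., 2006), but they do not move this limit.

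The minimax value is about $0.89$ at $p=1.5n$ and $0.75$ at $p=2n$. For scale, Table 3 of Chen et al. (2019) reports $0.84$–$0.87$ and $0.72$–$0.74$ at these ratios for their high-dimensional procedure on graphs with small Markov blankets. Those graphs have in-degree three, so our impossibility results do not apply to them. Theorem 2 shows, however, that values of this size are asymptotically attainable with no sparsity at all.

Our results concern the worst case, and the hubs in our examples have large variances. Two questions remain open. First, the out-degree in Theorem 4(i) grows as $\delta$ decreases. We have not determined the exact limit when the weight range and the out-degree are both fixed, and we do not claim that the exponent $1/5$ in Theorem 4(ii) is optimal. Second, Theorem 3 locates the transition at in-degree about $n$ only for Gaussian errors and strong edges. For weaker edges it may occur earlier.

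## Appendix A. Proof of Theorem 2

Label the nodes so that $\Theta(B)=(1,\dots,p)$, and write $(I-B)^{-1}=(\omega_{jk})$. Then $\omega_{jj}=1$. Since the ordering is unique, consecutive nodes are adjacent, and so $\omega_{j,j-1}^2=\beta_{j,j-1}^2\ge\zeta$.

Put $m=\max(n-\ell,0)$ and fix a step $z\le m$. The first $z-1$ columns of $\mathbf X$ span the same space as those of $\mathbf E$. Let $Q_z$ project onto the orthogonal complement of this space. Its rank satisfies $\nu_z\ge n-z+1>\ell$. For $j\ge z$,
$$
R(j\mid\{1,\dots,z-1\})=v_{jz}\,\xi_{jz}^TQ_z\xi_{jz},
$$
where
$$
v_{jz}=\sum_{k=z}^j\omega_{jk}^2,\qquad
\xi_{jz}=v_{jz}^{-1/2}\sum_{k=z}^j\omega_{jk}\mathbf E_k .
$$
Here $v_{zz}=1$, and $v_{jz}\ge1+\zeta$ for $j>z$. The vector $\xi_{jz}$ is independent of $Q_z$. Its entries are independent and centered, with variance one and sub-Gaussian parameter $\gamma$.

Let $t=\min(\zeta,1)/4$. Apply (3) conditionally on $Q_z$ and take a union bound. With probability at least $1-2p^2e^{-c\ell t^2}\ge1-1/p$,
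$$
|\xi_{jz}^TQ_z\xi_{jz}-\nu_z|\le t\nu_z\qquad\text{for all } z\le m,\ j\ge z .
$$
Since $(1+\zeta)(1-t)\ge1+2t$, node $z$ is then the unique minimizer of $R(j\mid\{1,\dots,z-1\})$ over $j\ge z$. By induction, the first $m$ selections are correct.

On this event, all pairs that meet the first $m$ nodes are ordered correctly. The other pairs that meet the first $n$ selected nodes form a fraction $\varphi(n)-\varphi(m)\le2\ell/p$ of all pairs. The remaining pairs contribute zero on average over the final shuffle. The conditional expectation of $\tau$ given the data is therefore at least
$$
\varphi(m)-\{\varphi(n)-\varphi(m)\}\ge\varphi(n)-4\ell/p .
$$
Since $|\tau|\le1$, the complementary event costs at most $2/p$. ∎

## Appendix B. Proof of Theorem 3

It remains to treat $q\le(1-\delta)n$. Label the nodes as in Appendix A. For large $p$, the assumption on $\zeta$ gives
$$
\frac{2e}{\delta\zeta}\le\exp\left(-\frac{2p}{\delta n}\right).
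$$
We use the Chernoff bounds $\mathbb P(\chi^2_n\ge2n)\le(2/e)^{n/2}$ and $\mathbb P(\chi^2_\nu\le y)\le(ey/\nu)^{\nu/2}$.

Suppose the first $z-1$ selections are correct. One of the candidate conditioning sets contains all parents of $z$, so the criterion of node $z$ is at most $\|\mathbf E_z\|_2^2$. This is below $2n$ for every $z$, except with probability at most $p(2/e)^{n/2}$.

For a node $j>z$, every candidate set $C$ lies in $\{1,\dots,j-2\}$ and has size at most $q$. Fix such a pair $(j,C)$ and condition on $\mathbf E_1,\dots,\mathbf E_{j-2}$. Then $\mathbf X_C$ is fixed, and $\mathbf X_j$ is a fixed vector plus $\beta_{j,j-1}\mathbf E_{j-1}+\mathbf E_j$. Hence $R(j\mid C)/(1+\beta_{j,j-1}^2)$ is noncentral chi-squared with $\nu\ge n-q\ge\delta n$ degrees of freedom. It stochastically dominates $\chi^2_\nu$, so
$$
\mathbb P\{R(j\mid C)\le2n\}\le\left(\frac{2e}{\delta\zeta}\right)^{\delta n/2}\le e^{-p}.
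$$

There are at most $2^p$ pairs $(j,C)$. By induction on $z$, the whole ordering is recovered with probability at least $1-p(2/e)^{n/2}-(2/e)^p$. This bound is uniform over $\mathcal B_q(\zeta)$ and tends to one. ∎
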